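# Banded Map-Reduce Arrays and the Optimal Communication Load of Nearest Neighbor Multi-access Distributed Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-access distributed computing (MADC), each reducer node reads intermediate values from several mapper nodes, and the reducers then broadcast to one another. Sasi, Günlü and Rajan derived shuffling schemes from Map-Reduce Arrays (MRAs) and applied them to two families of Map-Reduce Graphs (MRGs). We extend their coding theorem to *banded* MRAs, in which an integer may fill a cyclic band rather than a diagonal. We keep the map phase prescribed by the MRG and consider one-round schemes that deliver the intermediate values without error. For the Nearest Neighbor Connect-MRG, we determine the optimal communication load for all parameters, with a converse that covers nonlinear schemes. Outside two degenerate cases, this load is strictly below the load that their theorem gives for any MRA. For the Generalized Combinatorial-MRG, we lower their load whenever reducers of different degrees are present. The new load is optimal among linear schemes, and within an explicit factor of the optimum among all schemes.

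**Index Terms:** Distributed computing, Map-Reduce array, coded shuffling, cyclic access.

## I. Introduction

A Map-Reduce computation turns input files into intermediate values (IVs), shuffles the IVs among servers, and combines them into outputs. Li, Maddah-Ali, Yu and Avestimehr [1] showed that redundant mapping and coded broadcasts reduce the cost of the shuffle. Brunero and Elia [2] introduced MADC, in which mappers and reducers are separate nodes. They analyzed the combinatorial topology, which has one reducer for each set of $\alpha$ mappers.

In [3], Sasi, Günlü and Rajan proved that every MRA yields a shuffling scheme. They applied this theorem to the Nearest Neighbor Connect-MRG (NNC-MRG), where each reducer sees a cyclic window of file batches, and to the Generalized Combinatorial-MRG (GC-MRG). They gave no converse for the first family, and their bounds for the second differ in general. Later work treats other combinatorial models [4] and privacy [5]. In [6], an acyclic index coding bound is shown to be tight for a family of models in which each node misses a single batch.

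Cyclic access has been studied further in coded caching. Wan, Wei, Cheng and Caire [7] recently found the optimal delivery for a cyclically separated placement. Their transmissions come from a server that holds all the data, and MADC has no such node. Schemes without a server appear in [8], [9], and cyclic placement on a ring network is studied in [10]. To our knowledge, the optimal load of the NNC-MRG was not known for general parameters.

Our contributions, all for the model of Section II, are the following.

- We prove a coding theorem for banded MRAs (Theorem 1). Bands of width one recover [3, Theorem 1].
- We find the optimal load of every NNC-MRG (Theorem 2). The divisibility conditions on the graph in [3, Theorem 3] are not needed, and the numbers of files and reducers do not increase.
- We show that, outside two degenerate cases, no choice of MRA in [3, Theorem 1] attains this load (Theorem 3).
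- We find the optimal load of linear schemes for the GC-MRG (Theorem 4). It is below the load of [3, Theorem 5] whenever two reducer degrees occur.

*Organization of this paper:* Section II gives the model. Section III introduces banded MRAs, and Sections IV and V treat the two families of graphs. The proofs are in the appendices.

*Notation:* We write $[a,b]=\{a,\dots,b\}$, $[a,b)=[a,b-1]$ and $[n]=[1,n]$. An *arc* is a set of consecutive elements of $\mathbb Z_n$.

## II. Problem Definition

There are $\Lambda$ mappers and $K$ reducers. The $N$ files are divided into $F$ equal batches $B_0,\dots,B_{F-1}$, and the $Q$ output functions are divided equally among the reducers. Each pair of a function and a file has an IV of $t$ bits.

An MRG specifies the batches stored by each mapper and the mappers connected to each reducer. The computation load $r$ is the average number of mappers that store a batch. A reducer *holds* a batch if one of its mappers stores it, and it then knows all IVs of that batch. Otherwise it *misses* the batch.

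The *block* $V_{k,f}$ consists of the IVs of batch $B_f$ for the functions of reducer $k$. In the shuffle phase, reducer $k$ broadcasts $l_k$ bits computed from the IVs it knows. It must then recover all its blocks from these IVs and the broadcasts. The communication load is

$$L=\frac{\sum_k l_k}{QNt},$$

so a transmission of one block contributes $1/(KF)$.

A scheme must be correct for all values of the IVs. In converse proofs we may therefore take the IVs independent and uniform, as in [1]–[3]. A scheme is *linear* if its encoders are linear over a finite field. For a given MRG, $L^*$ is the infimum of $L$ over all schemes and all admissible $N,Q,t$. In achievability statements, $t$ is a multiple of a suitable integer.

### A. The MRA Scheme [3]

An $F\times K$ array $P=[p_{f,k}]$ *represents* a model if $p_{f,k}=*$ exactly when reducer $k$ holds $B_f$.

**Definition 1 (MRA [3]).** An array of stars and integers from $[0,S)$ is an MRA if every integer occurs at least twice, and any two occurrences $p_{f,k}=p_{f',k'}$ of an integer satisfy $p_{f,k'}=p_{f',k}=*$.

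If such an array represents the model and the integer $s$ occurs $n_s$ times, then [3, Theorem 1] achieves

$$L=\frac1{KF}\sum_{s\in[0,S)}\frac{n_s}{n_s-1}.\tag{1}$$

## III. Banded Map-Reduce Arrays

In an MRA, each integer fills the diagonal of a square subarray whose other entries are stars. We allow several cyclically adjacent diagonals.

**Definition 2 (Banded MRA).** An array of stars and integers from $[0,S)$ is a banded MRA if the following holds for each integer $s$. There are integers $n_s>u_s\ge1$, distinct rows $f_i$ and distinct columns $k_j$, indexed by $i,j\in\mathbb Z_{n_s}$, such that

$$p_{f_i,k_j}=\begin{cases}s,& (i-j)\bmod n_s\in[u_s],\\ *,&\text{otherwise,}\end{cases}$$

and $s$ occurs nowhere else. We call $n_s$ the *order* and $u_s$ the *width* of $s$. An integer of width one is *served* if some column of the array has stars in all rows containing it.

The last condition is taken from the device-to-device placement delivery arrays of [11]. The cost of a general band is described by a sequence that first grows linearly and then doubles periodically.

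**Definition 3 (Saving).** Let $n>u\ge1$ and $w=n-u-1$. If $w=0$, put $\sigma(n,u)=0$. If $w\ge1$, put

$$m_j=\begin{cases}w+j,&1\le j\le 2w-1,\\ 2m_{j-w},&j\ge 2w.\end{cases}\tag{2}$$

Let $\tau(j)=m_1+\dots+m_j$, with $\tau(0)=0$, and extend $\tau$ linearly between consecutive integers. The saving $\sigma=\sigma(n,u)$ is the unique solution of

$$\tau(\sigma)=wu.\tag{3}$$

**Theorem 1.** *If a banded MRA represents an MADC model, then a linear scheme achieves*

$$L=\frac1{KF}\sum_{s\in[0,S)}c_s,\qquad c_s=\begin{cases}1,&s\text{ is served},\\ n_s\big(u_s-\sigma(n_s,u_s)\big),&\text{otherwise.}\end{cases}\tag{4}$$

The proof is in Appendices A and B. Since $\sigma(n,1)=(n-2)/(n-1)$, an unserved integer of width one costs $n_s/(n_s-1)$. Thus Theorem 1 contains (1). In a wider band, a reducer may have to combine transmissions from several senders to obtain one symbol.

**Example 1.** Take a single band with $n=8$ and $u=6$, so that reducer $k\in\mathbb Z_8$ holds batches $k-1$ and $k$. Here $w=1$, $m_1=2$, $m_2=4$ and $\sigma=2$. For each $a\in\mathbb Z_8$, transmit $V_{a+2,a}\oplus V_{a,a+1}$ and the chain

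$$V_{a+4,a}\oplus V_{a+4,a+1},\qquad V_{a+4,a+1}\oplus V_{a,a+2},\qquad V_{a,a+2}\oplus V_{a,a+3}.$$

Each sum involves two adjacent batches, so some reducer can send it. The first sum serves reducers $a$ and $a+2$. Reducer $a$ decodes the chain from its left end, and reducer $a+4$ decodes it from its right end. Every reducer obtains its six missing blocks, and $L=32/64=1/2$.

## IV. Nearest Neighbor Connect-MRG

The NNC-MRG with parameters $(\Lambda,r,\alpha)$ has $K=F=\Lambda$. Mapper $\lambda$ stores $B_{r\lambda},\dots,B_{r\lambda+r-1}$, and reducer $\lambda$ is connected to mappers $\lambda,\dots,\lambda+\alpha-1$. Indices are taken modulo $\Lambda$. If $\alpha r\ge\Lambda$, no communication is needed. Otherwise, put

$$d=\gcd(\Lambda,r),\qquad n=\frac\Lambda d,\qquad u=\frac{\Lambda-\alpha r}{d},\qquad w=\frac{\alpha r}{d}-1.\tag{5}$$

In this notation, the load of [3, Theorem 3] is

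$$L_{\rm MRA}=\frac{u(u+1)}{n(n+w)}.\tag{6}$$

It is obtained there when $r$ divides $\Lambda$, from an array in which each integer occurs $2n/(u+1)$ times. We use $L_{\rm MRA}$ to denote the expression (6) for all parameters.

Our main result is proved in Appendix C.

**Theorem 2.** *For all positive integers $\Lambda,r,\alpha$ with $\alpha r<\Lambda$, the NNC-MRG has optimal load*

$$L^*=\frac{u-\sigma(n,u)}{n}.\tag{7}$$

*A linear scheme attains it, already for $N=Q=\Lambda$.*

The scheme splits each block into at most $n$ symbols and works over any field of size $2^b>w$. The next two results are proved in Appendix D.

**Corollary 1.** *Let $w\ge1$.*

1. *If $u\le4w-2$, then*
$$L^*=\max_{j\in[u]}\frac{j(2u-j+1)}{2n(w+j)}.$$
*In particular, $L^*=\dfrac{u(u+1)}{2n(n-1)}$ when $\binom u2<w$.*
2. *If $n\to\infty$ and $u/n\to\rho\in(0,4/5)$, then $L^*\to1-\sqrt{1-\rho^2}$, whereas $L_{\rm MRA}\to\rho^2/(2-\rho)$.*
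3. *If $w$ is fixed and $n\to\infty$, then $u-nL^*=w\log_2n+O(1)$, whereas $u-nL_{\rm MRA}<2w$.*

In part 2, the ratio of the two limits tends to $3/4$ as $\rho\to4/5$. Uncoded shuffling has load $u/n$, so part 3 says that the optimal saving over uncoded shuffling exceeds the saving in (6) by an unbounded factor.

**Theorem 3.** *Let an MRA represent an NNC-MRG with $\alpha r<\Lambda$, possibly after all batches are split into the same number of equal parts. Then its load (1) is at least $L_{\rm MRA}$. If $u\ge2$ and $w\ge1$, then $L^*<L_{\rm MRA}$.*

In the two excluded cases, $u=1$ and $w=0$, the expressions (6) and (7) agree.

**Example 2.** The NNC example of [3] has $(\Lambda,r,\alpha)=(12,2,4)$ and load $1/9$. Here $w=3$, $wu=6$, $m_1=4$ and $m_2=5$. Hence $\sigma=7/5$ and $L^*=1/10$. Table I gives further values.

**Table I.** The optimal load and the lower bound (6) on the MRA scheme.

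| $(\Lambda,r,\alpha)$ | $(n,u,w)$ | $L_{\rm MRA}$ | $L^*$ |
|---|---|---|---|
| $(12,2,4)$ | $(6,2,3)$ | $1/9$ | $1/10$ |
| $(12,1,7)$ | $(12,5,6)$ | $5/36$ | $7/60$ |
| $(10,3,2)$ | $(10,4,5)$ | $2/15$ | $9/80$ |
| $(8,1,2)$ | $(8,6,1)$ | $7/12$ | $1/2$ |
| $(20,1,5)$ | $(20,15,4)$ | $1/2$ | $31/80$ |

## V. Generalized Combinatorial-MRG

Let $r\in[\Lambda-1]$. The GC-MRG has a batch $B_T$ for every $r$-set $T$ of mappers, stored by the mappers in $T$. For each $\alpha\in[\Lambda-r]$, every $\alpha$-set of mappers is the neighborhood of exactly $K_\alpha\ge0$ reducers. These reducers have *degree* $\alpha$. As in [3, Theorem 5], there are no other reducers, so $K=\sum_\alpha K_\alpha\binom\Lambda\alpha$.

Let $A$ be the largest degree that occurs, and put

$$g_\alpha=\binom{r+\alpha}{r},\qquad \gamma_\alpha=\begin{cases}g_\alpha,&\alpha<A,\\ g_A-1,&\alpha=A.\end{cases}$$

**Theorem 4.** *The smallest load of a linear scheme for the GC-MRG is*

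$$L_{\rm lin}=\frac1K\sum_{\alpha=1}^{A}\frac{K_\alpha\binom{\Lambda-r}{\alpha}}{\gamma_\alpha}.\tag{8}$$

*For arbitrary schemes,*

$$L^*\ge\frac1K\sum_{\alpha=1}^{A}\frac{K_\alpha\binom{\Lambda-r}{\alpha}}{g_\alpha}\ge\Big(1-\frac1{g_A}\Big)L_{\rm lin}.\tag{9}$$

The proof is in Appendix E. The load of [3, Theorem 5] is (8) with $g_\alpha-1$ in every denominator, so it is strictly larger whenever two degrees occur. The bound (9) follows the acyclic argument of Brunero and Elia [2], [12]. We include it to show how much room is left for nonlinear schemes.

**Example 3.** For $\Lambda=4$, $r=2$, $K_1=2$ and $K_2=3$, the formulas in [3, Theorems 5 and 6] evaluate to $7/494\le L^*\le1/10$. Theorem 4 gives $11/156\le L^*\le L_{\rm lin}=29/390$.

## VI. Conclusion

Banded MRAs give the optimal load of every NNC-MRG and the optimal linear load of the GC-MRG. Both results concern the map phase prescribed by the graph. We have not optimized the placement for cyclic connections, and we have not decided whether nonlinear schemes can improve on (8).

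## Appendix A: Proof of Theorem 1

We deliver the blocks of each integer separately. For a served integer, the reducer with stars in all its rows sends the XOR of its blocks. Each intended receiver knows every term except its own.

Any other integer gives a *cyclic $(n,u)$ model*. Its batches and reducers are indexed by $\mathbb Z_n$. Reducer $k$ holds $[k-w,k]$ and needs $V_{k,f}$ for $f\in[k+1,k+u]$. Write

$$W_f=(V_{f-u,f},\dots,V_{f-1,f}).$$

We show that $u-\sigma$ blocks per reducer suffice. If $w=0$, reducer $k$ sends $W_k$. Assume from now on that $w\ge1$, and put $J=\lceil\sigma\rceil$ and $v_j=m_j-w$.

### A. The Sequence $m_j$

The sequence (2) is strictly increasing, and

$$\tau(x)=2\tau(x-w)+w(w+1)\qquad(x\ge2w-1).\tag{10}$$

Indeed, both sides equal $4w^2-2w$ at $x=2w-1$, and their slopes agree afterwards. We also have

$$m_J\le n,\qquad\text{and}\quad J\le u\ \text{ if }\ J\le2w-1.\tag{11}$$

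For $J\le2w-1$, both claims follow from $w(J-1)\le\tau(J-1)<wu$. For $J\ge2w$, (10) gives

$$wn>\tau(J-1)+w(w+1)=2\sum_{j=J-w}^{J-1}m_j\ge 2wm_{J-w}=wm_J.$$

### B. Generators

The broadcasts will be syndromes of a periodic convolutional code. We choose the code so that it is observable from $w$ consecutive positions, in the usual sense of [13], and so that the ambiguity it leaves is harmless to every reducer.

Put $M=m_J$ and $\theta=\sigma-J+1$. Then $\theta M=wu-\tau(J-1)$ is an integer. Regard each block as a vector in $\mathbb F_q^M$, where $q>w$ is a power of two. Extend the data $n$-periodically to all positions $f\in\mathbb Z$.

A *level-$j$ interval* is a set $[a,a+v_j]\subset\mathbb Z$. A *generator* on an interval $I$ is a family of vectors $G_{k,f}\in\mathbb F_q^M$, indexed by $f\in\mathbb Z$ and $k\in[f-u,f-1]$, such that

$$G_{k,f}=0\quad\text{unless}\quad f\in I\ \text{ and }\ I\not\subseteq[k+1,k+u].\tag{12}$$

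Its value $G_f\in\mathbb F_q^{uM}$ at position $f$ is stacked in the same way as $W_f$.

Place $M$ generators on each interval of level $j<J$, and $\theta M$ generators on each interval of level $J$. We require the collection to be invariant under translation by $n$. Exactly $\sigma M$ generators start at each position.

A *window* is a set of $w$ consecutive positions. It meets $m_j$ intervals of level $j$, and hence $M\tau(\sigma)=Mwu$ generators. This is also the number of data symbols in the window.

**Lemma 1.** *The generators can be chosen so that, for every window, the restrictions of the generators meeting it form a basis of $\mathbb F_q^{Mwu}$.*

The proof is in Appendix B. Fix such a choice.

### C. Shuffle Phase

Reducer $k$ expands $(W_{k-w},\dots,W_{k-1})$ in the basis of Lemma 1. Let $\widehat W_k$ be the value at position $k$ of the same linear combination of generators.

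Let $D_k\subseteq\mathbb F_q^{uM}$ be the span of the values $G_k$ of the generators starting at $k$. Lemma 1 for the window $[k-w+1,k]$ gives $\dim D_k=\sigma M$. Reducer $k$ broadcasts the coset

$$W_k-\widehat W_k+D_k.$$

This is a linear function of its data and has the size of $u-\sigma$ blocks.

### D. Reduce Phase

By linearity, it suffices to prove the following: if all broadcasts and all data held by reducer $k$ are zero, then $V_{k,f}=0$ for $f\in[k+1,k+u]$.

A zero broadcast at position $i$ means that the data on $[i-w,i]$ are a linear combination of generators. By uniqueness in Lemma 1, a generator meeting both $[i-w,i-1]$ and $[i-w+1,i]$ has the same coefficient in the two windows. The windows meeting a given generator are consecutive. Each generator $G$ therefore has a single coefficient $c_G$, and

$$W_f=\sum_Gc_GG_f\qquad\text{for all }f\in\mathbb Z.$$

The data vanish on the windows $[k-w+1,k]$ and $[k+u+1,k+u+w]$, since reducer $k$ holds both. So $c_G=0$ for all generators meeting either window. Any other generator whose interval contains $f\in[k+1,k+u]$ has its interval inside $[k+1,k+u]$, and then $G_{k,f}=0$ by (12). Hence $V_{k,f}=0$. ∎

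## Appendix B: Proof of Lemma 1

We use the classical link between generic determinants and perfect matchings [14]. The following lemma supplies Hall's condition.

For an integer $h\ge0$, let $\mathcal F_h$ be the set of intervals of levels at most $h$ that meet $[w]$. Thus $|\mathcal F_h|=\tau(h)$. A *pair* is an ordered pair $(f,y)$ with $f\in[w]$ and $y\in\mathbb Z\setminus\{f\}$. It may be matched to any interval containing both $f$ and $y$.

**Lemma 2.** *For every $C\subseteq[w]$, there is a matching of size at least $|C|\tau(h)/w$ between $\mathcal F_h$ and the pairs with $f\in C$.*

*Proof.* Put $c=|C|$. In each case we construct a matching of size at least $\varphi(c)$, where $\varphi$ is concave, $\varphi(0)=0$ and $\varphi(w)=\tau(h)$. This suffices.

*Case 1: $h<w$.* Match each interval having an endpoint $f\in C$ to $(f,y)$, where $y$ is its other endpoint. If both endpoints lie in $C$, choose either orientation. At most $\sum_{i=0}^{c-1}\min(i,h)$ intervals have both endpoints in $C$. We may therefore take

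$$\varphi(c)=\sum_{i=0}^{c-1}\big(2h-\min(i,h)\big),$$

for which $\varphi(w)=wh+\binom{h+1}2=\tau(h)$.

*Case 2: $w\le h\le2w-1$.* The same rule matches $2hc-\binom c2$ intervals. It leaves $\binom c2$ pairs with both entries in $C$ unused. Each of these may be matched to any of the $\binom{h-w+1}2$ intervals containing $[0,w+1]$, all of which are still unmatched. Take

$$\varphi(c)=\min\Big\{2hc,\ 2hc-\binom c2+\binom{h-w+1}2\Big\}.$$

For $c=w$ every interval is matched, because $h-w+1\le w$. So $\varphi(w)=\tau(h)$.

*Case 3: $h\ge2w$.* Write $Z_y=[w+1-y,y]$. We first prove the following for each $y\ge2w-1$:

(∗) The pairs with second entry in $Z_y$ can be matched perfectly to the intervals, of all levels, that meet $[w]$ and lie in $Z_y$.

For $y=2w-1$, use the matching of Case 2 with $h=2w-1$ and $C=[w]$. It uses every pair with second entry in $Z_y$. The partners of these pairs lie in $Z_y$, including the $\binom w2$ intervals containing $[0,w+1]$. No interval of higher level fits in $Z_y$, since $v_{2w}=3w$. This proves (∗) for $y=2w-1$.

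Now let $y\ge2w$. A level-$j$ interval with right end $y$ meets $[w]$ and lies in $Z_y$ exactly when $m_j\in[y,2y)$. There are exactly $w$ such levels. This is clear for $y=2w$. It persists as $y$ increases, because $2y$ is a term of (2) exactly when $y$ is, and all terms above $3w-1$ are even.

The left ends of these $w$ intervals are distinct and at most $w$. The $f$-th smallest is therefore at most $f$, and we match its interval to $(f,y)$. Treat the left end of $Z_y$ symmetrically. No interval is used twice, because $Z_y$ itself would require the odd value $m_j=2y-1>3w-1$. This proves (∗) by induction.

Put $\beta=m_{h-w}$, so that $\beta\ge2w$ and $m_h=2\beta$. Intervals inside $Z_\beta$ have $m_j\le2\beta-1$, and so have level below $h$. Thus (∗) matches $c(2\beta-w-1)$ pairs with $f\in C$ into $\mathcal F_h$.

We next add pairs with $y>\beta$. List $C$ as $f_1>\dots>f_c$ and put $\nu_i=v_{h+1-i}$. For each $y>\beta$, take the largest $i\le c$, if there is one, with $y\le f_i+\nu_i+i-1$. For $l\in[i]$, match $(f_l,y)$ to $[y-\nu_{i+1-l},y]$. This interval contains $f_l$, because

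$$f_l+\nu_{i+1-l}\ge(f_i+i-l)+(\nu_i+l-1)\ge y.$$

Summing over $y$, we add at least $\sum_{i=1}^c(f_i+\nu_i+i-1-\beta)$ pairs. The reflected construction adds at least $\sum_{i=1}^c(w+1-f_i+\nu_i+i-1-\beta)$ pairs on the left. The two constructions use different intervals, since an interval extending beyond both ends of $Z_\beta$ has $m_j\ge2\beta+1>m_h$.

The three counts sum to

$$\varphi(c)=2\sum_{i=1}^c(\nu_i+i-1).$$

This is concave because the $\nu_i$ are strictly decreasing integers. Finally, (10) gives

$$\varphi(w)=2\big(\tau(h)-\tau(h-w)\big)-w(w+1)=\tau(h).\qquad∎$$

*Proof of Lemma 1.* Treat the scalar entries permitted by (12) as indeterminates, identified only under translation by $n$. Consider the square matrix of the window $[w]$, with a row for each data symbol and a column for each generator. Its nonzero entries are distinct indeterminates, since $w<n$.

Take any set of columns, and let $\mathcal H$ be the set of their intervals. For $f\in[w]$, let $d_f+1$ be the size of the union of $\{f\}$ and the members of $\mathcal H$ containing $f$. This union is an interval, and exactly $\max(0,u-d_f)$ of the sets $[k+1,k+u]$ contain it. By (12), the chosen columns have nonzero entries in exactly

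$$M\sum_{f\in[w]}\min(u,d_f)\tag{13}$$

rows.

Apply Lemma 2 with $C=\{f:d_f<u\}$. At most $d_f$ members of $\mathcal H$ are matched to pairs with first entry $f$. Counting the unmatched intervals as well,

$$|\mathcal H\cap\mathcal F_h|\le\sum_{f\in C}d_f+\Big(1-\frac{|C|}w\Big)\tau(h).$$

Average this for $h=J-1$ and $h=J$ with weights $1-\theta$ and $\theta$, and use (3). The number of chosen columns is at most

$$M\big((1-\theta)|\mathcal H\cap\mathcal F_{J-1}|+\theta|\mathcal H|\big)\le M\Big(\sum_{f\in C}d_f+(w-|C|)u\Big),$$

which equals (13). Hall's theorem gives a perfect matching, so the determinant is a nonzero polynomial.

The same holds for each of the $n$ windows modulo translation. The product of their determinants has degree at most $w$ in each indeterminate. Since $q>w$, it is nonzero at some point over $\mathbb F_q$. ∎

## Appendix C: Proof of Theorem 2

### A. Achievability

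Divide the batches into $n$ groups $\{B_{df},\dots,B_{df+d-1}\}$, for $f\in\mathbb Z_n$. Reducer $\lambda$ holds the $w+1$ consecutive groups starting at $(r/d)\lambda$. Since $r/d$ is coprime to $n$, the reducers fall into $n$ classes of size $d$, where class $k$ misses groups $k+1,\dots,k+u$.

For each $(i,j)\in[d]^2$, take the $i$-th batch of every group and the $j$-th reducer of every class. They form a band of order $n$ and width $u$. These $d^2$ bands make up a banded MRA, and Theorem 1 gives a load of at most $d^2n(u-\sigma)/\Lambda^2=(u-\sigma)/n$.

### B. Converse

Merge each group into one batch and each class into one reducer. Any scheme then becomes a scheme for the cyclic $(n,u)$ model, with blocks of $QNt/n^2$ bits. We measure entropies and lengths in these blocks.

Set all blocks outside $W_0,\dots,W_{n-1}$ to zero, and take the remaining blocks independent and uniform. Let $X$ be the collection of broadcasts and $\ell_k$ the length of the $k$-th, so that $L=\sum_k\ell_k/n^2$. For $I\subseteq\mathbb Z_n$, define

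$$\kappa(I)=H(W_I\mid X,W_{I^c}).$$

Let $I$ be an arc with $1\le|I|\le u+1$. Given $W_{I^c}$, only reducers holding a batch in $I$ send a nonconstant message. Hence

$$\sum_{k\text{ holds a batch in }I}\ell_k\ \ge\ H(X\mid W_{I^c})=u|I|-\kappa(I).\tag{14}$$

Exactly $u+1-|I|$ reducers miss all of $I$, and their blocks are determined by $X$ and $W_{I^c}$. So

$$H(W_f\mid X,W_{I^c})\le|I|-1\qquad(f\in I).\tag{15}$$

Removing an endpoint of $I$ repeatedly gives

$$\kappa(I)\le\binom{|I|}2.\tag{16}$$

Together, (14) and (16) form an acyclic bound of the kind used in [6], [7]. For long arcs we need a second inequality, similar in spirit to the union lemma for codes with local checks [15].

Split $I$ into consecutive arcs $I_1,Z,I_2$ with $|Z|=w$. The complement of $I$ also has at least $w$ elements, so no reducer holds batches in both $I_1$ and $I_2$. Once all data outside $I_1\cup I_2$ are fixed, each broadcast is a function of $W_{I_1}$ alone or of $W_{I_2}$ alone. These two variables thus remain independent given $X$, and $\kappa(I_1\cup I_2)=\kappa(I_1)+\kappa(I_2)$. The chain rule and (15) now give

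$$\kappa(I)\le w(|I|-1)+\kappa(I_1)+\kappa(I_2).\tag{17}$$

We claim that, for $w\ge1$ and $j\in[J]$, every arc of size $v_j$ satisfies

$$\kappa(I)\le jm_j-\tau(j).\tag{18}$$

These arcs have size at most $u+1$ by (11). For $j\le2w-1$, the claim is (16). For $j\ge2w$, we have $v_j=2v_{j-w}+w$. Induction, (17) and (10) then give

$$\kappa(I)\le w(m_j-w-1)+(j-w)m_j-2\tau(j-w)=jm_j-\tau(j).$$

Finally, sum (14) over the $n$ arcs of size $v_J$. Each reducer is counted $v_J+w=m_J$ times, so

$$nL=\frac1n\sum_k\ell_k\ \ge\ \frac{u(m_J-w)-Jm_J+\tau(J)}{m_J}=u-J+\frac{\tau(J)-\tau(\sigma)}{m_J}=u-\sigma.\tag{19}$$

If $w=0$, then (14) and (16) with $|I|=1$ give $\ell_k\ge u$ for every $k$, as required. ∎

## Appendix D: Proofs of Corollary 1 and Theorem 3

### A. Corollary 1

Summing (14) over the arcs of size $j\in[u]$ and using (16) gives

$$nL^*\ge\frac{j(2u-j+1)}{2(w+j)}.\tag{20}$$

If $u\le4w-2$, then $wu\le\tau(2w-1)$, so $J\le2w-1$. By (11) and (19), equality holds in (20) for $j=J$. If $\binom u2<w$, then $u\le w$ and $\tau(u-1)=w(u-1)+\binom u2<wu$, so $J=u$. This proves part 1.

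In part 2, eventually $u\le4w-2$. Then $wu=\tau(\sigma)=w\sigma+\sigma^2/2+O(n)$, and so $(w+\sigma)^2=n^2-u^2+O(n)$. Now use $u-\sigma=n-1-(w+\sigma)$.

For part 3, (10) shows that $\tau(x)+w(w+1)$ doubles when $x\ge w-1$ increases by $w$. Its value at $x=\sigma$ is $wn$, so $\sigma=w\log_2n+O(1)$. The statements about $L_{\rm MRA}$ follow from (6). ∎

### B. Theorem 3

Consider the entries of the MRA in a column of class $k$ and a row of group $f$, where $0\le k<f\le u$. Take two of them, with classes $k\le k'$. The column of the first meets the row of the second in an entry that is not a star. They therefore carry different integers, and

$$S\ge\frac{KF}{n^2}\binom{u+1}2.$$

The array has $KFu/n$ integer entries, so the mean multiplicity $\bar g$ of an integer is at most $2n/(u+1)$. By convexity of $x/(x-1)$, the load (1) is at least

$$\frac{S\bar g}{KF(\bar g-1)}=\frac{u}{n(\bar g-1)}\ge L_{\rm MRA}.$$

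Now let $u\ge2$ and $w\ge1$. We have $nL_{\rm MRA}=u-\sigma_0$, where $\sigma_0=2wu/(u+2w+1)<2w$. We must show that $\sigma>\sigma_0$.

If $J>2w$, then $\sigma>2w>\sigma_0$.

If $J=2w$, then $e=4w+2-u$ lies in $[0,3]$, and

$$2w-\sigma=\frac e4,\qquad 2w-\sigma_0=\frac{2w(2w+1)}{6w+3-e}.$$

The claim follows from $e(6w+3-e)\le18w<8w(2w+1)$.

If $J<2w$, then $nL^*=D/(2J+2w)$ with $D=J(2u-J+1)$. We have $D\le2uJ$, strictly if $J\ge2$. We also have $D\le u(u+1)$, strictly if $J=1$. Multiplying these inequalities by $u+1$ and $2w$ respectively and adding gives

$$D(u+2w+1)<u(u+1)(2J+2w),$$

which is $L^*<L_{\rm MRA}$. ∎

## Appendix E: Proof of Theorem 4

### A. Achievability and the General Bound

We use the MRA of [3, Algorithm 2]. It has an integer for each degree $\alpha$, each $i\in[K_\alpha]$ and each $(r+\alpha)$-set $Y$ of mappers. For every $r$-set $T\subset Y$, this integer occurs in row $T$ and in the column of the $i$-th reducer connected to $Y\setminus T$. It has order $g_\alpha$ and width one.

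If $\alpha<A$, some reducer of degree $A$ is connected to at least $\alpha+1$ mappers of $Y$. It holds $B_T$ for every $T\subset Y$, so the integer is served. Theorem 1 and the identity $\binom\Lambda{r+\alpha}g_\alpha=F\binom{\Lambda-r}\alpha$ give (8).

For (9), keep the block of batch $T$ for a reducer with mapper set $U$ only when $\max U<\min T$. Set all other blocks to zero. A retained block $(U',T')$ known to a reducer with mapper set $U$ satisfies $\max U'<\min T'\le\max U$. By induction on $\max U$, the broadcasts alone determine all retained blocks. There are $\sum_\alpha K_\alpha\binom\Lambda{r+\alpha}$ of them, which proves (9).

### B. A Growth Bound

The linear converse adapts the algebraic approach to Bollobás's set-pair inequality that goes back to Lovász [16]. We need a refinement of the standard shadow inequality for monomials. Let $R=\mathbb F[y_0,\dots,y_r]$. Its homogeneous part $R_i$ has dimension $g_i$.

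**Lemma 3.** *Let $\mathfrak a\subseteq R$ be a homogeneous ideal containing a form of degree $A$ in which $y_0^A$ has a nonzero coefficient. Then $h(i)=\dim(R/\mathfrak a)_i$ satisfies*

$$\frac{h(\alpha)}{\gamma_\alpha}\le\frac{h(\alpha-1)}{g_{\alpha-1}}\qquad(\alpha\in[A]).$$

*Proof.* Use the lexicographic order with $y_0$ largest. Call a monomial *standard* if it is not a leading monomial of an element of $\mathfrak a$. There are $h(i)$ standard monomials of degree $i$. Divisors of standard monomials are standard, and $y_0^A$ is not standard.

In any number of variables, choose a uniform monomial of degree $i$ and delete one of its $i$ factors at random. The result is uniform in degree $i-1$. Hence the divisors of degree $i-1$ of a set of monomials of degree $i$ have at least the density of that set. This settles $\alpha<A$.

For $\alpha=A$, consider the $t_i=\binom{r+i-1}i$ monomials $\mu$ of degree $i$ in $y_1,\dots,y_r$. Let $b_i$ be the fraction for which $y_0^{A-i}\mu$ is standard. For $i<A$, let $c_i$ be the fraction for which $y_0^{A-1-i}\mu$ is standard. Then $b_0=0$. Division by $y_0$ and the density statement give $c_i\ge\max(b_i,b_{i+1})$.

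Put $P_i=(g_i-1)/(g_A-1)$ and $P'_i=g_i/g_{A-1}$, with $P'_{-1}=0$. The ratios $t_{i+1}/t_i=(r+i)/(i+1)$ are nonincreasing. So are the ratios

$$\frac{g_i-1}{g_{i-1}}=\frac{t_1+\dots+t_i}{t_0+\dots+t_{i-1}}.$$

Together with $g_A-1\ge g_{A-1}$, this gives $P_{i-1}\le P'_{i-1}\le P_i$ for $i\in[A]$.

For real $0<\xi\le1$, define $i$ and $i'$ by $P_{i-1}<\xi\le P_i$ and $P'_{i'-1}<\xi\le P'_{i'}$. The interlacing gives $i'\in\{i-1,i\}$, so $b_i\le c_{i'}$. Integrating over $\xi$ yields $h(A)/(g_A-1)\le h(A-1)/g_{A-1}$. ∎

### C. The Linear Converse

Take a linear scheme with $b$ symbols per block. Set to zero every block that its own reducer already knows. Let $E$ be the space of linear forms in the remaining symbols, and let $X\subseteq E$ be the span of the broadcast symbols. Let $E_\alpha$ be the span of the symbols needed by reducers of degree $\alpha$. Then

$$\dim E_\alpha=bFK_\alpha\binom{\Lambda-r}\alpha,\qquad L\ge\frac{\dim X}{bKF}.\tag{21}$$

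Decodability says that each needed symbol is the sum of an element of $X$ and a form known to its reducer. This persists under field extension, so we may assume that $\mathbb F$ contains distinct elements $\theta_0,\dots,\theta_{\Lambda-1}$.

For a batch $T$, let $z_T\in\mathbb F^{r+1}$ be the coefficient vector of $\prod_{\lambda\in T}(\xi-\theta_\lambda)$. For a set $U$ of mappers, put

$$p_U=\prod_{\lambda\in U}\big(y_0+\theta_\lambda y_1+\dots+\theta_\lambda^ry_r\big).$$

Then $p_U(z_T)=0$ exactly when $U\cap T\ne\emptyset$.

Let $p\in R$ act on $E$ by multiplying the symbols of batch $T$ by $p(z_T)$. Then $p_U$ annihilates every form known through the mappers in $U$, and it scales every other symbol by a nonzero constant. Applying $p_U$ to the decoding relations of a reducer with mapper set $U$ gives

$$E_\alpha\subseteq R_\alpha X,\tag{22}$$

where $R_iX$ is the span of all $px$ with $p\in R_i$ and $x\in X$.

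Let $h_\alpha(i)$ be the dimension of the image of $R_iX$ in $E/(E_1+\dots+E_{\alpha-1})$. By (22),

$$h_\alpha(\alpha)=\dim E_\alpha+h_{\alpha+1}(\alpha).$$

For fixed $\alpha$, the direct sum of these images over $i$ is a graded $R$-module generated in degree zero by the broadcast symbols. Each broadcast symbol is annihilated by $p_U$, where $U$ is any $A$-set containing the mappers of its sender. Adding the generators one at a time thus filters the module by quotients $R/\mathfrak a$ to which Lemma 3 applies. Summing over these quotients gives

$$\frac{h_\alpha(\alpha-1)}{g_{\alpha-1}}\ \ge\ \frac{h_\alpha(\alpha)}{\gamma_\alpha}\ \ge\ \frac{\dim E_\alpha}{\gamma_\alpha}+\frac{h_{\alpha+1}(\alpha)}{g_\alpha}.$$

Since $h_1(0)=\dim X$ and $g_0=1$, these inequalities telescope to $\dim X\ge\sum_{\alpha=1}^A\dim E_\alpha/\gamma_\alpha$. By (21), $L$ is at least the value in (8). ∎
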